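# An Elementary Proof of the Suboptimality Bound for Data-Driven Stochastic Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Jia, and Hanasusanto approximate a multistage stochastic linear program with Markovian data by applying kernel regression to $N$ observed trajectories. Their main theorem bounds the suboptimality of the resulting first-stage decision and yields the rate $\tilde O(T^{3/2}/N^{2/(p+4)})$, where $T$ is the horizon and $p$ is the dimension of the data. Its proof imports a moderate deviation principle. We give a short, self-contained proof from one exponential moment inequality, one Taylor expansion, and a deterministic recursion. For fixed accuracy parameters, we recover the theorem for arbitrary compact supports. For supports with a regular boundary, we obtain a finite-sample version that gives the rate. A counterexample shows that the rate is false without some condition on the boundary.

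**Keywords:** multistage stochastic programming; Markov dependence; Nadaraya–Watson estimator; finite-sample guarantees

## 1 Introduction

In multistage stochastic linear programming (MSLP), decisions alternate with observations of a random process whose law is often known only through past trajectories. For Markov processes, a natural approach is to take the observed states as the nodes of a finite chain and to estimate the transitions by local averaging. Ormoneit and Sen [5] develop this idea in reinforcement learning. Bertsimas and McCord [1] apply it to multistage optimization and give finite-sample guarantees for nearest-neighbor weights.

Park, Jia, and Hanasusanto [7] combine Nadaraya–Watson weights with stochastic dual dynamic programming. Their main result [7, Theorem 1] is a variance-dependent suboptimality bound that is polynomial in the horizon. Its probabilistic input is an asymptotic estimate of Srivastava et al. [9], which rests on the moderate deviation principle of Mokkadem et al. [4]. The estimate is carried through a backward induction, with new union bounds at every stage.

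This route leaves two points open. First, the imported estimate concerns a fixed decision and a fixed conditioning point, whereas the induction uses it at points that depend on the sample. Second, a density that is positive and continuous on a compact support jumps at the boundary. Near the boundary, the bias of a kernel estimate with bandwidth $h$ is generally of order $h$, and the rate requires order $h^2$.

Elementary arguments are available for a slower rate. Wang et al. [11] treat static problems, and Park and Hanasusanto [6] treat a multistage scheme built from two long trajectories. Both bound the bias by a multiple of $h$ and obtain $N^{-1/(p+2)}$. We know of no proof of the faster multistage rate other than that in [7]. This suggests a question:

> *Can the faster rate, with its dependence on the variance and the horizon, be proved by elementary means?*

We show that it can. Table 1 compares the approaches. Our contributions are the following.

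1. We replace moderate deviations theory with a Chernoff bound of a few lines. After the denominator of the kernel estimator is cleared, one sum of independent terms accounts for the noise, the bias, and the random design together. The bound allows us to condition on a few trajectories, which settles the dependence on the sample.
2. We propagate errors by a deterministic recursion that averages over the nodes. A fraction of order $h$ of the weight lies near the boundary, so those nodes contribute only order $h^2$.
3. We clarify the role of the support. With its parameters fixed, as in the statement of [7], the bound holds for every compact support. The rate requires one parameter to shrink with $N$. We prove it for regular supports and disprove it for general compact ones.

**Table 1.** Suboptimality bounds for kernel-based approximations

| | Wang et al. [11] | Park and Hanasusanto [6] | Park et al. [7] | This paper |
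|---|---|---|---|---|
| Setting | static | multistage | multistage | that of [7] |
| Rate in $N$ | $N^{-1/(p+2)}$ | $N^{-1/(p+2)}$ | $N^{-2/(p+4)}$ | $N^{-2/(p+4)}$ |
| Main tool | concentration | concentration | moderate deviations | Chernoff bound |
| Finite-sample | yes | yes | no | yes |

Several ingredients are borrowed. The covering argument follows Shapiro and Nemirovski [8], and our count of discretized decisions is that of [7]. The error recursion appears with suprema in [1], and its averaged form is a version of the simulation lemma of reinforcement learning [3]. The exponential moment calculation adapts the classical proof of Bernstein's inequality [2], and one of its steps extends a binomial computation in [11]. Viel et al. [10] use geometric conditions on the support to control the averaged boundary bias of matching estimators.

**Notation**

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, $B(u,\varrho)$ is a closed ball, and $|A|$ is the Lebesgue measure of $A$. The random data process is $\tilde\xi_t$. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. The symbol $\tilde O$ hides logarithmic factors.

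## 2 Problem Statement

The initial decision $x_0$ and the initial data $\xi_1$ are deterministic, and we put $\Xi_1=\{\xi_1\}$. The coefficients $(c_t,b_t,A_t,B_t)$ of stage $t$ are the entries of $\xi_t\in\Xi_t\subset\mathbb R^p$ or, more generally, affine functions of it. The feasible set is
$$\mathcal X_t(x,\xi_t)=\{x'\in\mathbb R^d_+ : A_tx'+B_tx=b_t\}.$$
Write $\mathbb E_t[\varphi\mid u]=\mathbb E[\varphi(\tilde\xi_t)\mid\tilde\xi_{t-1}=u]$. The true problem is the recursion
$$Q_t(x,\xi_t)=\min_{x'\in\mathcal X_t(x,\xi_t)}\big\{c_t^\top x'+\mathcal Q_{t+1}(x',\xi_t)\big\},\qquad \mathcal Q_t(x,u)=\mathbb E_t[Q_t(x,\cdot)\mid u],\tag{1}$$
with $\mathcal Q_{T+1}=0$. Its optimal value is $z^\star=Q_1(x_0,\xi_1)$.

### 2.1 Assumptions

We work in the setting of [7].

(**A1**) **Markov Data.** The process $\tilde\xi_t$ is Markov, and we observe $N\ge3$ independent trajectories $(\xi^i_1,\dots,\xi^i_T)$, $i\in[N]$.

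(**A2**) **Recourse and Costs.** For every reachable decision $x$ and every $\xi_t\in\Xi_t$, the set $\mathcal X_t(x,\xi_t)$ is nonempty with diameter at most $D$, and $0\le Q_t(x,\xi_t)\le1$.

(**A3**) **Smooth Densities.** For $t\ge2$, the support $\Xi_t$ is compact. The transition density $f_t(y\mid u)$ is positive on $\Xi_t\times\Xi_{t-1}$ and is the restriction of a $C^2$ function with bounded derivatives. We fix $\Lambda\ge1$ that bounds the norms of its gradient and Hessian and satisfies $\Lambda^{-1}\le f_t\le\Lambda$ on $\Xi_t\times\Xi_{t-1}$.

(**A4**) **Bandwidth.** The bandwidth $h\in(0,1]$ satisfies $\Lambda^{-1}\le Nh^{p+4}\le\Lambda$.

These statements make explicit two conventions that [7] inherits from [9]. Smoothness refers to both arguments of the density. The bandwidth has order $N^{-1/(p+4)}$, which is the choice that turns $Nh^p$ in [9] into $N^{4/(p+4)}$ in [7].

### 2.2 Approximate MSLP Problem

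Let $\mathcal K(v)=e^{-\|v\|}$ and $K_u(z)=\mathcal K((z-u)/h)$. The Nadaraya–Watson estimate of $\mathbb E_t$ is
$$\widehat{\mathbb E}_t[\varphi\mid u]=\frac{\sum_{j\in[N]}K_u(\xi^j_{t-1})\,\varphi(\xi^j_t)}{\sum_{j\in[N]}K_u(\xi^j_{t-1})}.$$
Replacing $\mathbb E_t$ by $\widehat{\mathbb E}_t$ in (1) defines functions $V_t$ and $\mathcal V_t$ in place of $Q_t$ and $\mathcal Q_t$. Let $\widehat x_1^N$ be any optimal first-stage decision of this approximate problem. Its suboptimality is
$$\mathrm{Gap}=c_1^\top\widehat x_1^N+\mathcal Q_2(\widehat x_1^N,\xi_1)-z^\star .$$

Let $w_t^{ij}$ be the weight of $\varphi(\xi_t^j)$ in $\widehat{\mathbb E}_t[\varphi\mid\xi^i_{t-1}]$. These weights define a Markov chain on $[N]$. Its marginal $\pi_1$ is the unit mass at index $1$, and $\pi_t(j)=\sum_i\pi_{t-1}(i)w_t^{ij}$.

## 3 Out-of-sample Performance

The bound of [7] is expressed through three families of parameters.

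- The number $\sigma_t^2>0$ bounds the conditional variance of $Q_t(x,\tilde\xi_t)$ given $\tilde\xi_{t-1}$, for all reachable $x$.
- The number $L_t>0$ is a common Lipschitz constant of $Q_t(\cdot,\xi_t)$ and $V_t(\cdot,\xi_t)$ on each feasible set of stage $t-1$.
- For $t\ge3$, $g_t=\min_i\rho_{t-1}(\xi^i_{t-1})/(2\int\mathcal K^2)$, where $\rho_{t-1}$ is the density of $\tilde\xi_{t-1}$. For $t=2$, any positive constant may serve as $g_2$.

**Remark 1.** *Our $g_t$ uses the marginal density, as in [9], whereas [7] writes the transition density. Both lie in $[\Lambda^{-1},\Lambda]$, so the choice changes only a constant factor. The results below hold for any valid constants $L_t$ and are vacuous if there are none, so the proof needs no lemma on their existence. For deterministic $A_t$, finite constants follow from Hoffman's bound as in [7, Appendix A].*

To obtain a rate, we also use the following condition.

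(**A5**) **Regular Supports.** There is $\kappa>0$ such that, after enlarging $\Lambda$ if necessary,
$$|\Xi_t\cap B(u,\varrho)|\ge\kappa\varrho^p\qquad\text{and}\qquad|\Xi_t\setminus(\Xi_t-z)|\le\Lambda\|z\|$$
for all $t\ge2$, $u\in\Xi_t$, $\varrho\in(0,1]$, and $z\in\mathbb R^p$.

Every convex body satisfies (A5). For the first inequality, shrink the body toward $u$. For the second, note that each line parallel to $z$ loses length at most $\|z\|$. Finite unions inherit both properties. Throughout, (A1)–(A4) are in force, and (A5) is assumed only where stated.

We describe a conditioning point $u\in\Xi_{t-1}$ by its kernel mass, its smoothed transition density, and the relative error of that density:
$$a_t(u)=\mathbb E\,K_u(\tilde\xi_{t-1}),\qquad \bar f_t(y\mid u)=\frac{\mathbb E\big[K_u(\tilde\xi_{t-1})f_t(y\mid\tilde\xi_{t-1})\big]}{a_t(u)},\qquad r_t(u)=\max_{y\in\Xi_t}\left|\frac{\bar f_t(y\mid u)}{f_t(y\mid u)}-1\right|.$$
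Since $\xi_1$ is deterministic, $a_2=1$ and $r_2=0$.

The first lemma says that the kernel estimate behaves like an average of $Na_t(u)$ observations.

**Lemma 1** (Concentration at a Node). *Fix $t\ge2$, $u\in\Xi_{t-1}$, and $\ell>0$, and put $s=5\ell/(Na_t(u))$. Let $q$ be a probability density with $|\bar f_t(\cdot\mid u)-q|\le rq$. Let $\varphi:\Xi_t\to[0,1]$ have mean $\mu$ and variance at most $\sigma^2$ under $q$. Then*
$$\big|\widehat{\mathbb E}_t[\varphi\mid u]-\mu\big|\le2\sigma(r+\sqrt s)+s,$$
*where each of the two one-sided inequalities fails with probability at most $e^{-\ell}$. This remains true if at most $\ell$ of the trajectories are frozen at arbitrary values.*

The proof is in Appendix A.

The second lemma says that the smoothing error has order $h$ everywhere and order $h^2$ on average.

**Lemma 2** (Smoothing Error). *Assume (A5). There is $C_0=C_0(p,\Lambda,\kappa)$ such that, for $t\ge3$ and $u\in\Xi_{t-1}$,*
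$$C_0^{-1}h^p\le a_t(u)\le C_0h^p,\qquad r_t(u)\le C_0h,\qquad\int_{\Xi_{t-1}}r_t\le C_0h^2 .$$
*Moreover, $a_t(u)\ge e^{-1}\kappa h^p(1-\Lambda^2h)\rho_{t-1}(u)$.*

The proof is in Appendix B.

Now let $\delta_t\in(0,1]$ for $t=2,\dots,T$, let $\eta>0$, and define
$$\ell_t=\log\frac{3N^{t-2}(1+2D/\eta)^{d(t-1)}}{\delta_t},\qquad s_t(u)=\frac{5\ell_t}{Na_t(u)},$$
$$e_t(u)=\min\Big\{1,\ 2\sigma_t\big(r_t(u)+\sqrt{s_t(u)}\big)+s_t(u)\Big\}.$$
These nodewise errors affect the first-stage decision only through their averages $\bar e_t=\sum_i\pi_{t-1}(i)\,e_t(\xi^i_{t-1})$.

**Proposition 1** (Error Propagation). *With probability at least $1-\frac23\sum_{t=2}^T\delta_t$,*
$$\mathrm{Gap}\le2\sum_{t=2}^T(\bar e_t+2L_t\eta).$$

The proof is in Appendix C.

We can now state the main result. Inequality (3) is the bound of [7, Theorem 1]. In it, $D/\eta$ is read as $1$ when $\eta>D$.

**Theorem 1** (Suboptimality Bound).

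*(i) Assume (A5), and let $s_t^\ast=\max_i s_t(\xi^i_{t-1})$. There is $C=C(p,\Lambda,\kappa)$ such that, for all $N\ge3$, $\delta_t\in(0,1]$, and $\eta>0$, with probability at least $1-\sum_{t=2}^T\delta_t$,*
$$\mathrm{Gap}\le2\sum_{t=2}^T\left(\Big(2+\frac{C}{\sqrt{\log N}}\Big)\sigma_t\sqrt{s_t^\ast}+s_t^\ast+2L_t\eta\right).\tag{2}$$
*Consequently, as $N\to\infty$, with the same probability,*
$$\mathrm{Gap}\le2\sum_{t=2}^T\left(\sqrt{\sigma_t^2\,\frac{\log\big(O(1)N^{t-2}(D/\eta)^{d(t-1)}/\delta_t\big)}{O(N^{\frac4{p+4}})(1+o(1))\,g_t}}+2L_t\eta\right).\tag{3}$$
*Here $O(1)$ is the covering constant $3^{1+d(t-1)}$, and $O(N^{4/(p+4)})$ stands for $\kappa Nh^p\int\mathcal K^2/(10e)$. The parameters $\delta_t$ and $\eta$ may vary with $N$, provided that $\ell_t=o(\sigma_t^2Nh^p)$.*

*(ii) If $\delta_t$ and $\eta$ are fixed, as in the statement of [7], then (A5) is unnecessary. For all sufficiently large $N$, inequality (3) holds with probability at least $1-\sum_{t=2}^T\delta_t$, with any positive constant in place of $\kappa$.*

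The proof is in Appendix D.

To read off the rate, take $\delta_t=\delta/T$ and $\eta=h^2$, and treat the remaining problem parameters as constants, as [7] does. Then $s_t^\ast=\tilde O(tN^{-4/(p+4)})$. Once $s_t^\ast\le1$, inequality (2) gives $\mathrm{Gap}=\tilde O(T^{3/2}/N^{2/(p+4)})$ with probability at least $1-\delta$.

Part (ii) gives no rate, because its threshold on $N$ depends on $\eta$. The next result shows that this limitation is real, since $3/8<2/5$.

**Proposition 2** (Irregular Supports). *There is an instance with $T=3$, $p=1$, $h=N^{-1/5}$, and finite $L_t$ that satisfies (A1)–(A4) and has the following property. For some $c>0$ and along a sequence of sample sizes, $\mathrm{Gap}\ge cN^{-3/8}$ with probability tending to one.*

The construction is in Appendix E. It plays no part in the proof of Theorem 1.

## 4 Conclusion

The suboptimality bound of [7] follows from a Chernoff bound, a Taylor expansion, and an averaged error recursion. The same argument gives a finite-sample inequality and shows why boundary bias does not slow the rate on regular supports. It would be useful to find the weakest condition on the support under which the rate persists.

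# Appendices

## A Proof of Lemma 1

Let $\psi=\pm(\varphi-\mu)$, $\varepsilon=2\sigma(r+\sqrt s)+s$, and $a=a_t(u)\le1$. Since $|\psi|\le1$, we may assume $s<1$. Put $\lambda=\sqrt s/(\sigma+\sqrt s)$, so that $\lambda\le1$ and $\lambda\sigma\le\sqrt s$. Clearing the denominator and applying Markov's inequality gives
$$\mathbb P\big(\widehat{\mathbb E}_t[\psi\mid u]>\varepsilon\big)=\mathbb P\Big(\sum_jK_u(\xi^j_{t-1})\big(\psi(\xi^j_t)-\varepsilon\big)>0\Big)\le\prod_{j}\mathbb E\,e^{\lambda K_u(\xi^j_{t-1})(\psi(\xi^j_t)-\varepsilon)}.\tag{A.1}$$

Write $\bar f=\bar f_t(\cdot\mid u)$. The hypothesis on $q$ gives $\int\psi\bar f\le r\int|\psi|q\le r\sigma$ and $\int\psi^2\bar f\le(1+r)\sigma^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log\int e^{\lambda\psi}\bar f\le\lambda r\sigma+\lambda^2(1+r)\sigma^2\le\lambda\sigma(2r+\sqrt s)=\lambda\varepsilon-s.$$

By convexity, $e^{Kz}\le1+K(e^z-1)$ for $K\in[0,1]$. By the definition of $\bar f$, each unfrozen factor in (A.1) is therefore at most
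$$1+a\int\big(e^{\lambda(\psi-\varepsilon)}-1\big)\bar f\le1+a(e^{-s}-1)\le e^{-as/2}.$$
Each frozen factor is at most $e\le e^{3/2}e^{-as/2}$. The product is thus at most $e^{3\ell/2-Nas/2}=e^{-\ell}$. □

## B Proof of Lemma 2

Write $\Xi=\Xi_{t-1}$, $f=f_t$, and $\rho=\rho_{t-1}$. Here and in Appendix D, $C$ denotes constants that depend only on $p$, $\Lambda$, and $\kappa$.

The density $\rho$ is a mixture of the densities $f_{t-1}(\cdot\mid u')$. On $\Xi$ it is therefore $\Lambda$-Lipschitz with values in $[\Lambda^{-1},\Lambda]$. Since $K_u\ge1/e$ on $B(u,h)$,
$$e^{-1}\kappa h^p\min_{\Xi\cap B(u,h)}\rho\ \le\ a_t(u)\ \le\ \Lambda h^p\int\mathcal K .$$
The minimum is at least $\Lambda^{-1}$ and at least $\rho(u)-\Lambda h\ge(1-\Lambda^2h)\rho(u)$. This proves the claims about $a_t$.

For $z=u+hv\in\Xi$, Taylor's formula gives
$$\Big|\rho(z)\big(f(y\mid z)-f(y\mid u)\big)-h\rho(u)\nabla_uf(y\mid u)^\top v\Big|\le2\Lambda^2h^2\|v\|^2 .$$
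Integrate against $h^p\mathcal K(v)\,dv$ over $\{v:u+hv\in\Xi\}$. The first term becomes $a_t(u)\big(\bar f_t(y\mid u)-f(y\mid u)\big)$. Since $\int v\,\mathcal K(v)\,dv=0$, the integral of the linear term is minus its integral over the complement. Dividing by $a_t(u)f(y\mid u)\ge h^p/C$ yields
$$r_t(u)\le Ch^2+Ch\int_{u+hv\notin\Xi}\|v\|\,\mathcal K(v)\,dv .$$
Hence $r_t\le Ch$. By Fubini's theorem, (A5), and $|\Xi|\le\Lambda$,
$$\int_\Xi r_t\le Ch^2+Ch\int\|v\|\,\mathcal K(v)\,|\Xi\setminus(\Xi-hv)|\,dv\le Ch^2 .\qquad\square$$

## C Proof of Proposition 1

*Discretization.* By the usual volume bound, $B(0,D)\subset\mathbb R^d$ has an $\eta$-net $\Gamma$ with at most $M=(1+2D/\eta)^d$ points. For a feasible set $X$ with Euclidean projection $\Pi_X$, put $X[\gamma]=\Pi_X(\Pi_X(0)+\gamma)$. Projections are nonexpansive, so $\{X[\gamma]:\gamma\in\Gamma\}$ is an $\eta$-net of $X$. Its points are semialgebraic, hence measurable, functions of the data defining $X$.

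Set $i_1=1$. A *path* $(\gamma_1,i_2,\gamma_2,\dots,i_t,\gamma_t)$, with $\gamma_k\in\Gamma$ and $i_k\in[N]$, determines the decisions
$$x_k=\mathcal X_k(x_{k-1},\xi_k^{i_k})[\gamma_k],\qquad k=1,\dots,t.$$
Let $Z_t$ be the set of endpoints $(x_t,i_t)$ of these paths.

*Union bound.* There are at most $N^{t-2}M^{t-1}$ paths to stage $t-1$. Fix one, and condition on the trajectories $i_2,\dots,i_{t-1}$. Their number is at most $t-2\le\ell_t$, because $N\ge3$. The decision $x_{t-1}$ and the point $u=\xi_{t-1}^{i_{t-1}}$ are now constants, so Lemma 1 applies with $q=f_t(\cdot\mid u)$ and $\varphi=Q_t(x_{t-1},\cdot)$. Summing over paths, outside an event of probability at most $2N^{t-2}M^{t-1}e^{-\ell_t}=\frac23\delta_t$,
$$\big|\mathcal Q_t(x,\xi^i_{t-1})-\widehat{\mathbb E}_t[Q_t(x,\cdot)\mid\xi^i_{t-1}]\big|\le e_t(\xi^i_{t-1})\qquad\forall(x,i)\in Z_{t-1}.\tag{C.1}$$
The truncation at $1$ in $e_t$ is valid because $Q_t\in[0,1]$. Assume from now on that (C.1) holds for every $t$.

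*Recursion.* Put $\Delta_{T+1}=0$ and
$$\Delta_t(i)=2L_t\eta+\max_{x:\,(x,i)\in Z_{t-1}}\big|\mathcal Q_t(x,\xi^i_{t-1})-\mathcal V_t(x,\xi^i_{t-1})\big| .$$
Let $(x,i)\in Z_{t-1}$, $j\in[N]$, and $t<T$. The net points of $\mathcal X_t(x,\xi^j_t)$, paired with $j$, belong to $Z_t$. The function $(\mathcal Q_{t+1}-\mathcal V_{t+1})(\cdot,\xi_t^j)$ is $2L_{t+1}$-Lipschitz on this feasible set, so its absolute value is at most $\Delta_{t+1}(j)$ on the whole set. Taking minima gives
$$|Q_t(x,\xi^j_t)-V_t(x,\xi^j_t)|\le\Delta_{t+1}(j).$$
This also holds for $t=T$, where $Q_T=V_T$. Together with (C.1), it yields
$$\Delta_t(i)\le e_t(\xi^i_{t-1})+2L_t\eta+\sum_jw^{ij}_t\Delta_{t+1}(j).$$
Average over $i$ with weights $\pi_{t-1}(i)$ and sum over $t$. The sum telescopes to
$$\Delta_2(1)\le\sum_{t=2}^T(\bar e_t+2L_t\eta).$$
By the same net argument, the true and approximate first-stage objectives differ by at most $\Delta_2(1)$ on $\mathcal X_1(x_0,\xi_1)$. Hence $\mathrm{Gap}\le2\Delta_2(1)$. □

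## D Proof of Theorem 1

*Part (i).* Let $\bar r_t=\sum_i\pi_{t-1}(i)r_t(\xi^i_{t-1})$, so that $\bar e_t\le2\sigma_t(\bar r_t+\sqrt{s_t^\ast})+s_t^\ast$. By Proposition 1, inequality (2) follows if
$$\bar r_t\le C\sqrt{s_t^\ast/\log N}\quad\text{with probability at least }1-\delta_t/3 .\tag{D.1}$$
Since $\bar r_2=0$, let $t\ge3$. Then $\bar r_t$ is itself an average of kernel estimates:
$$\bar r_t=C_0h\sum_k\pi_{t-2}(k)\,\widehat{\mathbb E}_{t-1}[\varphi\mid\xi^k_{t-2}],\qquad\varphi=\frac{r_t}{C_0h}.$$
By Lemma 2, the deterministic function $\varphi$ takes values in $[0,1]$ and satisfies $\mathbb E_{t-1}[\varphi\mid u]\le\Lambda h$ for all $u$.

For each $k$, freeze trajectory $k$ and apply the upper bound of Lemma 1 at stage $t-1$, with $q=f_{t-1}(\cdot\mid\xi^k_{t-2})$, $\sigma=1$, and $\ell=\ell_t\ge1$. Here $r\le C_0h$ and $s\le C\ell_th^4$, by Lemma 2 and (A4). Because $\varphi\le1$, the linear term $s$ may be replaced by $\sqrt s$. Outside an event of probability at most $Ne^{-\ell_t}\le\delta_t/3$, we obtain
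$$\bar r_t\le Ch\big(h+h^2\sqrt{\ell_t}\big)=Ch^2\sqrt{\ell_t}\,\big(\ell_t^{-1/2}+h\big).$$
Lemma 2 and (A4) give $h^2\sqrt{\ell_t}\le C\sqrt{s_t^\ast}$. Also $\ell_t\ge\log N$ and $h\le C/\sqrt{\log N}$. This proves (D.1), and hence (2).

To derive (3), note that $s_t^\ast\le C\ell_t/(Nh^p)=o(\sigma_t^2)$. The first two terms of each summand in (2) therefore add up to $(2+o(1))\sigma_t\sqrt{s_t^\ast}$. For large $N$, the last claim of Lemma 2 gives
$$4s_t^\ast\le\frac{10e\,\ell_t}{\kappa Nh^p(1-\Lambda^2h)\,g_t\int\mathcal K^2}.$$
For $t=2$, this follows instead from $a_2=1$. Finally, $1+2D/\eta\le3\max\{1,D/\eta\}$, which gives (3).

*Part (ii).* Apply Proposition 1 with $\eta/2$ in place of $\eta$. It suffices to show that $\mathbb E\,\bar e_t\to0$. Markov's inequality then gives $\mathbb P(\bar e_t>L_t\eta)\le\delta_t/3$ for large $N$. Thus $\mathrm{Gap}\le2\sum_t2L_t\eta$ with the required probability, which implies (3).

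For $t=2$, the claim follows from $a_2=1$ and $r_2=0$. For $t\ge3$, the weights $\pi_{t-1}$ depend only on the data up to stage $t-2$. Given those data, each $\xi^i_{t-1}$ has density at most $\Lambda$. Hence
$$\mathbb E\,\bar e_t\le\Lambda\int_{\Xi_{t-1}}e_t .$$
At each Lebesgue density point $u$ of $\Xi_{t-1}$, the ratio $a_t(u)/h^p$ stays bounded away from zero. Since $\ell_t=O(\log N)$, we have $s_t(u)\to0$. Since $f_t$ is Lipschitz and bounded below, $r_t(u)=O(h^{p+1}/a_t(u))\to0$. So $e_t\to0$ almost everywhere, and bounded convergence completes the proof. □

## E Proof of Proposition 2

*The support.* For a closed set $A\subset\mathbb R$ of positive measure, define the kernel drift
$$\tau^h_A(u)=\frac{\int_A(z-u)e^{-|z-u|/h}\,dz}{\int_Ae^{-|z-u|/h}\,dz}.$$
Consider the periodic set $S=([0,\epsilon]\cup[1,1+2\epsilon])+R\mathbb Z$, and let $\omega=\int_{S\cap[0,R)}\tau^1_S$. Letting $R\to\infty$ and then $\epsilon\to0$ gives
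$$\frac\omega\epsilon\to\frac2{e+2}-\frac2{2e+1}>0 .$$
Fix $\epsilon<1/4$ and $R>2$ with $\omega>0$. For $k\ge1$, put $h_k=2^{-10^k}$ and $I_k=(h_k^{1/4},2h_k^{1/4})$, and define the compact set
$$\Xi=[0,1]\setminus\bigcup_{k\ge1}(I_k\setminus h_kS).$$
Take $h=h_k$ and $N=h^{-5}$, and let $k\to\infty$. Constants below do not depend on $k$.

Every $u\in\Xi$ is within distance $h$ of an interval of length $\epsilon h$ contained in $\Xi$. For $u\le2h^{5/2}$, such an interval lies in $[2h^{5/2},h^{1/4}]$. For other $u$, it lies in the component of $\Xi$ containing $u$. The denominator of $\tau^h_\Xi(u)$ is thus at least $\epsilon h/e^2$, and $\tau^h_\Xi=O(h)$ on $\Xi$. If $\Xi$ agrees with $A\in\{hS,\mathbb R\}$ on $(u-\varrho,u+\varrho)$, bounding the tails of both integrals gives
$$\tau^h_\Xi(u)=\tau^h_A(u)+O(he^{-\varrho/(2h)}).\tag{E.1}$$

On $\Xi\cap I_k$, use (E.1) with $A=hS$ and $\varrho=\operatorname{dist}(u,\partial I_k)$. Each period has length $Rh$ and contributes $\omega h^2$ to the integral of $\tau^h_{hS}$. Hence
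$$\int_{\Xi\cap I_k}\tau^h_\Xi=\omega h^{5/4}/R+O(h^2).$$
The rest of $\Xi$ consists of a subset of $[0,2h^{5/2}]$ and $O(1/h_{k-1})=O(h^{-1/10})$ intervals. The subset contributes $O(h^{7/2})$. Each interval contributes $O(h^2)$, by (E.1) with $A=\mathbb R$, whose drift is zero. Therefore
$$\int_\Xi\tau^h_\Xi=(\omega/R+o(1))\,h^{5/4}.\tag{E.2}$$

*The instance.* Let $U=\tilde\xi_2$ be uniform on $\Xi$. Given $U=u$, let $Y=\tilde\xi_3$ have density $1+(u-\frac12)(2y-1)$ on $[0,1]$. This density lies in $[\frac12,\frac32]$, and its mean is $\frac12+\frac16(u-\frac12)$. Put $m=\mathbb EY$.

The first stage chooses $x\in[0,1]$ and the second stage carries it forward, both at no cost. The terminal cost is
$$\min\{Yw+(m-Y)x:\ w\ge x-Y,\ 0\le w\le1\}=Y(x-Y)_++(m-Y)x .$$
After adding slack variables and rescaling the costs affinely, this instance satisfies (A1)–(A4) with finite $L_t$. The rescaling changes $\mathrm{Gap}$ only by a constant factor, so we omit it.

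The true objective is $F(x)=\mathbb E[Y(x-Y)_+]\ge x^3/12$, and $z^\star=F(0)=0$. Writing $\widehat{\mathbb E}\varphi=N^{-1}\sum_i\widehat{\mathbb E}_3[\varphi\mid\xi^i_2]$, the approximate objective is
$$\widehat F(x)=\widehat{\mathbb E}[Y(x-Y)_+]-\theta x,\qquad\theta=\widehat{\mathbb E}Y-m .$$

*The error.* Let $\varphi:[0,1]\to[0,1]$ be deterministic. For each $i$, freeze trajectory $i$ and apply Lemma 1 with $q=\bar f_3(\cdot\mid\xi_2^i)$, $r=0$, $\sigma=1$, and $\ell=2\log N$. Here $s=O(h^4\log N)$, because $a_3\ge\epsilon h/e^2$. A union bound, followed by Chebyshev's inequality for the average over $i$, shows that with probability tending to one,
$$\widehat{\mathbb E}\varphi=\mathbb E\int\varphi(y)\bar f_3(y\mid U)\,dy+O(h^2\sqrt{\log N}).\tag{E.3}$$

For $\varphi(y)=y$, the main term is $m+\frac16\mathbb E\,\tau^h_\Xi(U)$. By (E.2), we get $\theta\ge\bar x^2$, where $\bar x=c_0h^{5/8}$ for a small constant $c_0>0$.

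For $\varphi(y)=y(\bar x-y)_+$, the main term is at most $\bar x^3/4$, and the error in (E.3) is $o(\bar x^3)$. For large $k$ it follows that
$$\widehat F(\bar x)\le\bar x^3/2-\theta\bar x\le-\theta\bar x/2 .$$
Since $\widehat F(x)\ge-\theta x$ for every $x$, each minimizer of $\widehat F$ is at least $\bar x/2$. Hence, with probability tending to one,
$$\mathrm{Gap}\ge\frac{\bar x^3}{96}=\frac{c_0^3}{96}\,N^{-3/8}.\qquad\square$$
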